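# Systematic Regenerating Codes for Distributed Storage Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regenerating codes minimize the traffic needed to replace a failed storage node. On most of their storage–bandwidth tradeoff, the new node must be allowed to store something other than what was lost. Storage systems prefer systematic codes, which keep an uncoded copy of the file at all times. We study when these two demands are compatible.**

**Consider $n$ nodes, any $k$ of which recover a file of size $\mathcal M$, and let a new node download $\beta$ symbols from each of any $d$ others. At every corner of the tradeoff other than the minimum-bandwidth point, we show that no code, linear or not, can preserve more than $(d-k+1)\beta$ symbols of a node through all repairs. We also construct linear codes over large fields that preserve $\beta$ symbols on every node forever. For $d=k$ the results meet: a systematic code exists at such a corner if and only if $n\ge\mathcal M/\beta$. For $d>k$ they determine the required $n$ within a factor of $d-k+1$. Finally, being systematic never costs more than twice the optimal repair bandwidth. Using a recent inequality of Tian, we show that the constant two is best possible.**

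## I. Introduction

A distributed storage system protects a file by encoding it across $n$ nodes, so that any $k$ of them suffice to recover it. Each node stores $\alpha$ symbols. When a node fails, a newcomer takes its place and downloads $\beta$ symbols from each of $d$ surviving nodes, called helpers. Dimakis, Godfrey, Wu, Wainwright and Ramchandran [1] showed that the largest file that can be maintained in this way has size

$$\mathsf C(\alpha,\beta)=\sum_{a=0}^{k-1}\min\{\alpha,(d-a)\beta\}.\tag{1}$$

This defines a piecewise linear tradeoff between storage and repair bandwidth. Its ends are the minimum-storage (MSR) and minimum-bandwidth (MBR) points.

The codes of [1] use *functional* repair: the newcomer stores fresh linear combinations, so reading even one file symbol may require decoding. A *systematic* code avoids this by keeping every file symbol uncoded on some node. The existence of systematic regenerating codes was left as a question in [1]. One way to obtain such a code is *exact* repair, which restores all of the lost content, but exact repair cannot reach most of the tradeoff [8]–[10]. A systematic code needs less. It must restore the uncoded symbols and may change the others.

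A small example shows what happens. Let $k=d=3$, $\alpha=2$ and $\beta=1$, so that $\mathsf C=5$. Exact repair supports a file of size at most $14/3$, whatever the number of nodes [9]. We show that with $n=4$ nodes systematic codes also fall short: they support at most $84/17$, even if symbols are split arbitrarily finely. With $n=5$ nodes, however, the full file size is achievable. Each node keeps one of the five file symbols, together with one coded symbol that changes over time.

In this paper we explain this threshold by asking how much of a node can survive repair. We obtain three results.

- At every corner of the tradeoff except the MBR point, at most $(d-k+1)\beta$ symbols of a node survive all repairs. This holds for nonlinear codes, and it degrades gradually for codes near the tradeoff.
- At every corner and for all $n>d\ge k$, a linear code over a large field can keep $\beta$ fixed symbols on every node. If $n\ge\mathsf C/\beta$, these symbols can make up the file. For $d=k$ this condition is also necessary, except at the MBR point.
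- At a given storage, the repair bandwidth of the best systematic code is at most twice the optimum. No smaller constant works for all parameters.

Section II reviews earlier work. Section III gives the model and the theorems, and Section IV evaluates them for specific parameters. The proofs of the theorems are in the Appendix.

## II. Background and Related Work

### A. Functional repair

The bound (1) comes from cuts in an information flow graph, and multicast network codes attain it [1]. Wu [3] showed that one finite field suffices for an unlimited number of repairs, by maintaining a finite list of rank conditions. Our construction follows this plan with a different list. Recent work attains the tradeoff with helpers that only forward stored symbols [16], [17].

### B. Exact repair

Linear exact-repair codes exist for all $n>d\ge k$ at the MBR point [6] and at the MSR point [7]. Any such code can be made systematic by a change of basis of the file.

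Shah, Rashmi, Kumar and Ramchandran [8] ruled out exact repair on the rest of the tradeoff, apart from part of the segment next to the MSR point. Tian [9], for $(n,k,d)=(4,3,3)$, and Sasidharan, Senthoor and Kumar [10], more generally, showed that the gap does not vanish asymptotically.

For $d=k$ the exact-repair tradeoff is now known. Determinant codes attain it [11]. The converse was proved for linear codes in [12], [13] and for all codes by Tian [14]. Linear codes with general parameters are treated in [15].

These converses assume that every node is restored in full, so they do not apply to systematic codes. From [8] we borrow the observation that, on the tradeoff, a repair message is determined by its recipient together with a few other nodes.

### C. Systematic codes

Rashmi et al. [5] gave an MSR code for $d=k+1$ that keeps half of the file uncoded while the remaining symbols evolve. Wu [4] gave a fully systematic code of this kind for $d=k+1$ and $n\ge2k$. In Wu's code the helpers send symbols whose sum is the symbol to be restored. We use the same device, and Wu's parameters are a special case of our Theorem 2.

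Wu's proof keeps all stored symbols in general position. This is impossible at the other corners of the tradeoff, where repair forces small sets of nodes to be dependent, so we need a different argument.

The survey [2] lists functional repair, exact repair of the systematic part, and exact repair as three models, and notes that their repair bandwidths were not known to differ. Our results separate the middle model from both of the others. To our knowledge, neither separation was known.

## III. Analysis

### A. Model

Fix $n>d\ge k\ge1$ and put

$$r=d-k+1.$$

The file consists of $\mathcal M$ independent uniform symbols from a finite alphabet, and entropy is measured in symbols. Each node stores at most $\alpha$ symbols.

A *repair* is specified by a failed node and any set of $d$ other nodes. Each helper sends at most $\beta$ symbols computed from its content, and the newcomer stores a function of these messages. A *history* is a finite sequence of repairs. The maps used in a repair may be nonlinear and may depend on the whole history. After every history, any $k$ nodes must determine the file.

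A function of the file is *preserved* by node $j$ if it can be computed from the content of node $j$ after every history. A code is *systematic* if the file symbols are partitioned into blocks $X_1,\dots,X_n$, some possibly empty, and node $j$ always stores $X_j$ uncoded.

Let $\mathsf C_{\rm sys}(\alpha,\beta)$ be the supremum of $\mathcal M/\lambda$ over all $\lambda>0$ and all systematic codes with budgets $(\lambda\alpha,\lambda\beta)$. Then $\mathsf C_{\rm sys}\le\mathsf C$.

The tradeoff consists of the points with $r\beta\le\alpha\le d\beta$ and $\mathcal M=\mathsf C(\alpha,\beta)$. Its *corners* are the points $\alpha=m\beta$ with $m\in\{r,\dots,d\}$. There $\mathsf C=M_m\beta$, where

$$M_m=km-\binom{m-r+1}{2}.\tag{2}$$

The MSR point is $m=r$ and the MBR point is $m=d$.

### B. What Survives Repair

Suppose $r\beta\le\alpha<d\beta$. Write $\alpha=m\beta+\varphi$, with $m$ an integer and $0\le\varphi<\beta$, and define

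$$s^*=\begin{cases}r\beta+\varphi,& m\le d-2,\\ r\beta+(k-1)\varphi,& m=d-1.\end{cases}\tag{3}$$

At every corner other than the MBR point, $s^*=r\beta$.

*Theorem 1:* Consider any code with $r\beta\le\alpha<d\beta$ and file size $\mathcal M=\mathsf C(\alpha,\beta)-\Delta$. Every function $E$ of the file that is preserved by a node satisfies

$$H(E)\le s^*+2(k-1)\Delta.\tag{4}$$

The proof replaces all the helpers of a node before the node itself fails. What a helper then shares with the lost node and the more recent helpers is essentially contained in its own past messages. An optimal repair forces it to send something independent of those messages. Hence $k-1$ of the $d$ messages say almost nothing about the lost content.

*Theorem 2:* Let $m\in\{r,\dots,d\}$, and let $q\ge m3^n$ be a prime power. There is a linear code over $\mathbb F_q$ with $(\alpha,\beta,\mathcal M)=(m,1,M_m)$, valid for all histories, in which every node always stores one fixed nonzero linear combination of the file symbols. Of these $n$ combinations, $\min\{n,M_m\}$ are distinct file symbols. In particular, the code is systematic if $n\ge M_m$.

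The difficulty is that the helpers cannot choose their messages independently, because the messages must add up to the fixed symbol. The usual multicast argument therefore does not apply. We show that a generic solution of this constraint still has all the required ranks.

### C. Systematic Codes and the Special Case $d=k$

*Corollary 1:* Let $r\beta\le\alpha\le d\beta$.

(a) If $n\ge M_{\lceil\alpha/\beta\rceil}$, then $\mathsf C_{\rm sys}=\mathsf C$. In particular, this holds on the entire tradeoff when $n\ge kd-\binom k2$.

(b) If $\alpha<d\beta$ and $ns^*<\mathsf C$, then

$$\mathsf C_{\rm sys}\le\mathsf C-\frac{\mathsf C-ns^*}{2n(k-1)+1}<\mathsf C.\tag{5}$$

(c) If $d=k$ and $\alpha=m\beta$ with $m\in\{1,\dots,k-1\}$, then

$$\mathsf C_{\rm sys}=\mathsf C\quad\Longleftrightarrow\quad n\ge km-\binom m2 .$$

*Proof:* The numbers $M_m$ increase with $m$, and $\mathsf C$ is linear between adjacent corners. Dividing the storage between the two corresponding codes of Theorem 2 gives (a).

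Applying (4) to each block $X_j$ and summing gives $\mathcal M\le ns^*+2n(k-1)(\mathsf C-\mathcal M)$. This inequality is invariant under scaling, and it rearranges to (5).

In (c) we have $s^*=\beta$ and $\mathsf C=M_m\beta$, so (a) and (b) cover all $n$. ∎

For $d=k$, Theorem 1 is thus tight at every corner to which it applies. At the MBR point a node can preserve all of its $d\beta$ symbols. At the next corner it can preserve only $\beta$ of its $(d-1)\beta$ symbols.

The uncoded data must also be spread over more than $k$ nodes. Suppose $(r+1)\beta\le\alpha\le(d-1)\beta$, which forces $k\ge3$. Then (1) gives

$$\mathsf C\ge kr\beta+(k-1)\beta+(k-2)\varphi>ks^*.$$

In this range, no code on the tradeoff has the customary layout with only $k$ systematic nodes, for any $n$.

### D. The Price of a Systematic Code

At a point $(\alpha,\beta)$ of the tradeoff, define the *price*

$$\pi=\inf\{\beta'/\beta:\ \mathsf C_{\rm sys}(\alpha,\beta')\ge\mathsf C(\alpha,\beta)\}.$$

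This is the factor by which the repair bandwidth must grow if the same file is to be kept systematically in the same storage.

*Theorem 3:*

(a) For all $n>d\ge k$ and every point of the tradeoff, $\pi\le2$.

(b) Every systematic code satisfies, for each integer $1\le p\le d$,

$$d\beta+p(p+1)\left(\alpha-\frac{\mathcal M}{d+1}\right)\ge\frac{2p\mathcal M}{n}.\tag{6}$$

(c) Along any sequence of parameters and corners with $n/d\to\nu<\infty$, $r/m\to0$ and $m/d\to0$, we have $\liminf\pi\ge2/\nu^2$. Taking $n=d+1$ shows that the supremum of $\pi$ over all parameters is exactly $2$.

Part (a) uses known MSR codes. For part (b), we observe that conditioning on the coded symbols turns a systematic code into an exact-repair code, to which Tian's inequality [14] applies.

## IV. Evaluation

### A. Quantitative results

Table I shows the corners for $d=k=7$. The fourth column is the smallest number of nodes for which a systematic code attains the corner. The last column is the optimal exact-repair bandwidth at the same storage [14], relative to the tradeoff.

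| $m$ | Storage $\alpha/\mathcal M$ | Bandwidth $d\beta/\mathcal M$ | Smallest $n$ | Exact-repair factor |
|---|---|---|---|---|
| 1 (MSR) | 1/7 | 1 | 8 | 1 |
| 2 | 2/13 | 7/13 | 13 | 5/4 |
| 3 | 3/18 | 7/18 | 18 | 9/7 |
| 4 | 4/22 | 7/22 | 22 | 9/7 |
| 5 | 5/25 | 7/25 | 25 | 5/4 |
| 6 | 6/27 | 7/27 | 27 | 33/28 |
| 7 (MBR) | 1/4 | 1/4 | 8 | 1 |

TABLE I. Corners of the tradeoff for $d=k=7$.

For an example with $d>k$, take $(n,k,d)=(15,10,14)$, one of the systems plotted in [1]. Here $nr=75$, while $M_9,\dots,M_{13}$ equal $80,85,89,92,94$. Systematic codes are therefore bounded away from these five corners. Our results do not decide the corners $m=6,7,8$.

### B. Qualitative comparison

The functional-repair tradeoff does not depend on $n$. For $d=k$, neither does the exact-repair tradeoff [14]. The systematic tradeoff does.

This dependence can be large. Let $r/m\to0$ and $m/d\to0$. Exact repair then needs at least $2-o(1)$ times the optimal bandwidth for every $n$, as shown at the end of the Appendix. Systematic codes need the same factor when $n=d+1$, but have price $1$ once $n\ge M_m$.

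The codes of Theorem 2 have two practical drawbacks. Our bound on the field size is exponential in $n$, so a symbol has $O(n)$ bits. Also, the repair coefficients are chosen with knowledge of the current coding vectors of all nodes.

## V. Conclusions

We bounded the part of a node that an optimal regenerating code can preserve, and constructed codes that keep an uncoded copy of the file at points that exact repair cannot reach. For $d=k$ this settles the existence of systematic regenerating codes at every corner of the tradeoff. We also determined their worst-case price in bandwidth.

Some questions remain open. For $d>k$, the largest amount that can be preserved at an interior corner lies between $\beta$ and $r\beta$, and we do not know its value. Between corners our conditions on $n$ do not match in general. We have also not determined $\mathsf C_{\rm sys}$ when it is smaller than $\mathsf C$.

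## VI. Appendix

For $0\le a\le k-1$ put $w_a=\min\{\alpha,(d-a)\beta\}$. Put $h(a)=w_0+\dots+w_{a-1}$, so that $h(k)=\mathsf C$.

### A. Proof of Theorem 1

Write $W_i$ for the content of node $i$, and $W_A$ for the contents of a set $A$ of nodes. The first lemma is the cut-set argument of [1].

*Lemma 1:* After any history, every set $A$ of $a\le k$ nodes satisfies $H(W_A)\ge h(a)-\Delta$.

*Proof:* We use downward induction on $a$. For $a=k$ we have $H(W_A)=\mathcal M$. For $a<k$, repair a node $j\notin A$ from a helper set containing $A$. The new content $W_j'$ is a function of $W_A$ and $d-a$ messages, so $H(W_j'\mid W_A)\le w_a$. By induction $H(W_A,W_j')\ge h(a+1)-\Delta$, and the claim follows. ∎

Put $u=d-m$, so that $1\le u\le k-1$. Then

$$w_a=\alpha\ \ (a<u),\qquad w_a=(d-a)\beta\ \ (u\le a\le k-1),\qquad \alpha-w_u=\varphi.\tag{7}$$

Give the label $0$ to the node that preserves $E$, and the labels $1,\dots,d$ to any $d$ other nodes. Repair nodes $1,2,\dots,d$ in this order, each from the other $d$ labeled nodes. Let $W_0,\dots,W_d$ be the resulting contents. When node $c$ was repaired, each node $b<c$ already held $W_b$.

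Now repair node $0$ from nodes $1,\dots,d$. Call the messages $S_1,\dots,S_d$ and the new content $W_0'$.

*Lemma 2:* Let $r+1\le i\le d$ and $A=\{0\}\cup\{i+1,\dots,d\}$. Then

$$H(S_i\mid W_A)\ge\beta-2\Delta-\varepsilon_i,$$

where $\varepsilon_i=0$ if $u\ge2$ and $i\ge r+2$, and $\varepsilon_i=\varphi$ otherwise.

*Proof:* Let $a=|A|=d-i+1$, so that $a\le k-1$. Put $e=u-1$ if $u\ge2$ and $i\ge r+2$, and $e=u$ otherwise. In both cases $e\ge1$. Let

$$N=\{c:\ i+e\le c\le d\}\subseteq A,\qquad |N|=\max\{a-e,0\}.$$

Let $T$ be the tuple of messages that node $i$ sent in the repairs of the nodes of $N$. It is a function of $W_i$.

*Step 1: $I(W_i;W_A\mid T)\le\varepsilon_i+\Delta$.* Let $e'=\min\{e,a\}$, and go through $A$ in increasing order. The first $e'$ nodes have entropy at most $\alpha$ each. The remaining nodes form $N$.

A node of $N$ with $v$ predecessors in $A$ is a function of those predecessors, of $T$, and of $d-v-1$ other messages. Since $u\le v+1\le k-1$, these other messages have entropy at most $w_{v+1}$. By (7),

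$$H(W_A\mid T)\le e'\alpha+\sum_{v=e'+1}^{a}w_v=h(a+1)-w_{e'}.$$

Lemma 1 gives $H(W_A\mid W_i)\ge h(a+1)-\Delta-\alpha$. Subtracting,

$$I(W_i;W_A\mid T)\le\alpha-w_{e'}+\Delta\le\varepsilon_i+\Delta.$$

*Step 2: $H(S_i\mid T)\ge\beta-\Delta$.* Let $b=u+|N|$. If $e=u$, then $b=\max\{u,a\}$. If $e=u-1$, then $a\le k-2$ and $b=\max\{u,a+1\}$. In both cases $u\le b\le k-1\le d-1$.

We can therefore choose a set $B\subseteq\{1,\dots,d\}\setminus\{i\}$ consisting of $N$ and $u$ other nodes. These $u$ nodes precede all nodes of $N$. Reveal their contents. Then, for each node of $N$ in increasing order, reveal the messages it received from helpers other than its predecessors in $B$. A node with $v$ such predecessors costs at most $(d-v)\beta=w_v$. The revealed variables determine $W_B$, and they include $T$ because $i\notin B$. Hence

$$H(W_B,T)\le h(b).$$

The content $W_0'$ is a function of $W_B$, $S_i$ and $d-b-1$ other messages. Lemma 1, applied after the last repair, gives

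$$h(b+1)-\Delta\le H(W_B,W_0')\le h(b)+H(S_i\mid T)+(d-b-1)\beta.$$

Since $h(b+1)-h(b)=(d-b)\beta$, Step 2 follows.

Finally, $S_i$ is a function of $W_i$, so

$$H(S_i\mid W_A)\ge H(S_i\mid W_A,T)\ge H(S_i\mid T)-I(W_i;W_A\mid T).$$

The two steps complete the proof. ∎

The variable $E$ is a function of $W_0$. It is also a function of $W_0'$, and hence of $S=(S_1,\dots,S_d)$. Expanding $H(S\mid W_0)$ in decreasing order of the index and using Lemma 2,

$$\begin{aligned}
H(E)&\le I(W_0;S)\\
&\le d\beta-\sum_{i=r+1}^{d}H(S_i\mid W_0,W_{i+1},\dots,W_d)\\
&\le r\beta+\sum_{i=r+1}^d\varepsilon_i+2(k-1)\Delta.
\end{aligned}$$

The sum of the $\varepsilon_i$ is $\varphi$ if $u\ge2$, and $(k-1)\varphi$ if $u=1$. This is (4). ∎

### B. Proof of Theorem 2

Here $w_a=\min\{m,d-a\}$ for $a<k$. Put $w_a=0$ for $a\ge k$, and $g(a)=\sum_{v\ge a}w_v$.

Identify each stored symbol with its coding vector in $V=\mathbb F_q^{M_m}$. Node $i$ is then a subspace $W_i$ of dimension at most $m$, containing a fixed vector $x_i$. Write $W_A=\sum_{i\in A}W_i$, and let $x_L$ be the span of $\{x_i:i\in L\}$. Call a state *good* if

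$$\operatorname{codim}(W_A+x_L)\le g(|A|)-|L|\tag{8}$$

for all disjoint sets of nodes $A,L$ with $|A|+|L|\le k$. In a good state any $k$ nodes span $V$, so they recover the file.

To start, distribute the columns of a systematic generator matrix of an $[nm,M_m]$ Reed–Solomon code, $m$ to each node. Choose one column at each node as $x_i$, arranging that $\min\{n,M_m\}$ of these are the unit vectors. Then

$$\dim(W_A+x_L)=\min\{M_m,\ m|A|+|L|\}.$$

Since $1\le w_v\le m$ for $v<k$, this is at least $h(|A|)+|L|$, so the state is good.

It remains to show that any repair of a good state can restore the fixed vector and produce a good state. Let node $j$ fail, with helper set $D$. Since $W_D=V$, the set

$$\mathcal T=\Big\{(y_i)_{i\in D}:\ y_i\in W_i,\ \sum_{i\in D}y_i=x_j\Big\}$$

is a nonempty affine space. For $y\in\mathcal T$, let $Y$ be the span of the $y_i$. In the next lemma we extend scalars to the algebraic closure of $\mathbb F_q$, which does not affect (8).

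*Lemma 3:* There is $y\in\mathcal T$ such that

$$\operatorname{codim}(W_A+x_L+Y)\le g(|A|+1)-|L|\tag{9}$$

for all disjoint $A,L$ not containing $j$ with $|A|+|L|\le k-1$.

*Proof:* For each pair $(A,L)$, the dimension of $W_A+x_L+Y$ is maximal on a nonempty Zariski-open subset of $\mathcal T$. Choose $y$ in all of these subsets. We prove (9) for this $y$ by downward induction on $a=|A|$. Sets of $k$ or more nodes span $V$, which starts the induction.

Suppose (9) fails for $(A,L)$. Put

$$U=W_A+x_{L\cup\{j\}},\qquad Z=U+Y=W_A+x_L+Y.$$

*Step 1: a short dependency.* By (8), $\operatorname{codim}U\le g(a)-|L|-1$. By assumption, $\operatorname{codim}Z\ge g(a+1)-|L|+1$. Hence $\dim Z/U\le w_a-2$.

Since $|D\setminus A|\ge d-a\ge w_a$, there is a nonzero coefficient vector $c=(c_i)_{i\in D}$ such that $\sum_ic_iy_i\in U$ and whose support $J$ satisfies

$$J\subseteq D\setminus A,\qquad 1\le\sigma:=|J|\le w_a-1.$$

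*Step 2: a consequence of maximality.* We use a standard perturbation argument for spaces of matrices (see [18]). Let $v_i\in W_i$, for $i\in D$, satisfy $\sum_iv_i=0$. We claim that $\sum_ic_iv_i\in Z$.

Suppose not. Choose $K\subseteq D$ such that $(y_i)_{i\in K}$ is a basis of $Z/U$. The vectors $y_i+tv_i$ for $i\in K$, together with $\sum_ic_iv_i$, are independent modulo $U$ at $t=0$. They are therefore independent for some $t\ne0$. We have $y+tv\in\mathcal T$ and

$$\sum_ic_i(y_i+tv_i)\equiv t\sum_ic_iv_i\pmod U.$$

Thus $y+tv$ spans a larger space modulo $U$ than $y$ does, contradicting the choice of $y$.

By the claim, and because $W_D=V$, there is a well-defined linear map

$$\Phi:V\to V/Z,\qquad \Phi(v)=c_iv+Z\quad(v\in W_i,\ i\in D).$$

Its image is $(W_J+Z)/Z$, and its kernel contains $W_{D\setminus J}+Y$. Therefore

$$\operatorname{codim}Z\le\operatorname{codim}(W_{D\setminus J}+Y)+\operatorname{codim}(W_J+Z).\tag{10}$$

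*Step 3: the induction.* Both $D\setminus J$ and $A\cup J$ have more than $a$ elements. The first term on the right of (10) is thus at most $g(d-\sigma+1)$.

For the second term, choose $L'\subseteq L\setminus J$ of size $\max\{|L|-\sigma,0\}$. The space $W_J+Z$ contains $W_{A\cup J}+x_{L'}+Y$, so its codimension is at most $g(a+\sigma+1)-|L'|$. This follows from the induction hypothesis if $a+\sigma\le k-1$. Otherwise $L'$ is empty and both sides are zero.

To compare these bounds with (9), write

$$g(a+1)-g(a+\sigma+1)-g(d-\sigma+1)=\sum_{v=1}^{\sigma}\big(w_{a+v}-w_{d-\sigma+v}\big).$$

If $a+v\le k-1$, then $w_{a+v}\ge w_a-v\ge\sigma+1-v$, while $w_{d-\sigma+v}\le\sigma-v$. Such a term is at least $1$. If $a+v\ge k$, the term is zero, because $d-\sigma>a$. The sum is therefore at least

$$\min\{\sigma,k-1-a\}\ge\min\{\sigma,|L|\}=|L|-|L'|.$$

Now (10) gives $\operatorname{codim}Z\le g(a+1)-|L|$, a contradiction. ∎

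We can now specify the repair. Helper $i$ sends the symbol with coding vector $y_i$. The newcomer stores the sum of the messages, whose coding vector is $x_j$, and $m-1$ further combinations $z_l=\sum_i\lambda_{li}y_i$.

The conditions (8) with $j\notin A$ are unaffected. The others require

$$\operatorname{codim}\big(U+\langle z_1,\dots,z_{m-1}\rangle\big)\le g(|A|+1)-|L|\tag{11}$$

for the pairs $(A,L)$ of Lemma 3, with $U$ as above. Fix one pair. By (8), $\operatorname{codim}U$ exceeds the right side of (11) by at most $w_{|A|}-1\le m-1$. By Lemma 3, we can satisfy (11) over the algebraic closure by taking the $z_l$ to be suitable vectors $y_i$.

Parametrize $\mathcal T$ affinely over $\mathbb F_q$. For each pair we have found a minor that implies (11) when it is nonzero, and that is a nonzero polynomial in these parameters and the $\lambda_{li}$. Its degree is at most $2(m-1)$. There are at most $3^{n-1}$ pairs, so the product of the minors has degree less than $q$. It is therefore nonzero at some point over $\mathbb F_q$. The resulting state is good, and the procedure can be repeated indefinitely. ∎

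### C. Proof of Theorem 3

*Part (a).* For every $1\le k'\le d<n$ there is a linear exact-repair $(n,k',d)$ code with file size $k'\alpha$ and per-helper download $\alpha/(d-k'+1)$, for suitable $\alpha$ and field size [7]. These codes can be taken to be systematic.

Let $\mu=\alpha/\beta$ and $\kappa=\mathsf C/\alpha\in[1,k]$. We have

$$\frac{\mathsf C}{\beta}\le\sum_{v=1}^d\min\{\mu,v\}\le\mu d-\frac{\mu(\mu-1)}2,$$

because the middle expression is the linear interpolation, at the integers, of the concave function on the right. Hence $x:=d+1-\kappa\ge(\mu+1)/2$.

Write $x=b+f$, with $b\ge1$ an integer and $0\le f<1$. Use a fraction $1-f$ of every node for the code with $k'=d+1-b=\lceil\kappa\rceil$. If $f>0$, use the rest for the code with $k'=d-b=\lfloor\kappa\rfloor$. Both values are at most $k$, and the total file size is $\kappa\alpha=\mathsf C$. The download per helper is

$$\alpha\,\frac{b+1-f}{b(b+1)}\le\frac{\alpha}{x-1/2}\le2\beta.$$

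The first inequality holds because $(b+1-f)(b+f-\tfrac12)\le(b+\tfrac14)^2\le b(b+1)$.

*Part (b).* We use the following result of Tian. It is the form of [14, Theorem 1] established in Section 4.3 of that preprint.

*Proposition 1 ([14]):* Let $Y_1,\dots,Y_\ell$ be finite random variables with any joint distribution. For $i\ne j$ let $S_{ij}$ be a function of $Y_i$, and suppose that each $Y_j$ is a function of $(S_{ij})_{i\ne j}$. Then, for each integer $1\le p\le\ell-1$,

$$\sum_{i\ne j}H(S_{ij})+p(p-1)\sum_iH(Y_i)\ge p(p+1)H(Y_1,\dots,Y_\ell).$$

Let $G$ be a set of $d+1$ nodes with the largest uncoded blocks. Their total size $s$ is at least $(d+1)\mathcal M/n$. Write the initial content of node $j\in G$ as $(X_j,P_j)$, and let $P=(P_j)_{j\in G}$. Then $H(P)\le(d+1)\alpha-s$. The nodes of $G$ determine the file, so

$$H(X_G\mid P)=\mathcal M-H(P)\ge\mathcal M-(d+1)\alpha+s.$$

Let $S_{ij}$ be the message that node $i$ would send if the first repair were that of node $j$ from $G\setminus\{j\}$. Given any value of $P$, this message is a function of $X_i$, and the messages sent to $j$ determine $X_j$. Apply Proposition 1 to the conditional distribution of $(X_j)_{j\in G}$ and average over $P$. This gives

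$$d(d+1)\beta+p(p-1)s\ge p(p+1)\big(\mathcal M-(d+1)\alpha+s\big).$$

Collecting the terms in $s$, dividing by $d+1$ and using $s/(d+1)\ge\mathcal M/n$ yields (6).

*Part (c).* Take $\beta=1$, $\alpha=m$ and $\mathcal M=M_m$. Since $r\ge1$ and $r/m\to0$, we have $m\to\infty$. By (2),

$$(d+1)m-M_m=rm+\binom{m-r+1}2=(1+o(1))\frac{m^2}2,\qquad M_m=(1+o(1))dm.$$

Choose $p=\lfloor2d/(\nu m)\rfloor$, which tends to infinity and is eventually at most $d$. Inequality (6) is homogeneous, so it applies to $\mathsf C_{\rm sys}$ and gives

$$d\pi\ge\frac{2pM_m}{n}-p(p+1)\left(m-\frac{M_m}{d+1}\right)=\left(\frac2{\nu^2}-o(1)\right)d.$$

This proves the theorem. ∎

For an exact-repair code, Proposition 1 applies directly to the contents of any $d+1$ nodes. It gives (6) with right side $2p\alpha$, which is at least $2p\mathcal M/(d+1)$. The computation above with $\nu=1$ then shows that, in this regime, exact repair needs at least $2-o(1)$ times the optimal bandwidth for every $n$.

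## References

[1] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010. arXiv:0803.0632.

[2] A. G. Dimakis, K. Ramchandran, Y. Wu and C. Suh, "A survey on network codes for distributed storage," *Proc. IEEE*, vol. 99, no. 3, 2011. arXiv:1004.4438.

[3] Y. Wu, "Existence and construction of capacity-achieving network codes for distributed storage," *IEEE J. Sel. Areas Commun.*, vol. 28, no. 2, 2010.

[4] Y. Wu, "A construction of systematic MDS codes with minimum repair bandwidth," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011. arXiv:0910.2486.

[5] K. V. Rashmi, N. B. Shah, P. V. Kumar and K. Ramchandran, "Explicit construction of optimal exact regenerating codes for distributed storage," *Allerton Conference*, 2009. arXiv:0906.4913.

[6] K. V. Rashmi, N. B. Shah and P. V. Kumar, "Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

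[7] M. Ye and A. Barg, "Explicit constructions of high-rate MDS array codes with optimal repair bandwidth," *IEEE Trans. Inf. Theory*, vol. 63, no. 4, 2017.

[8] N. B. Shah, K. V. Rashmi, P. V. Kumar and K. Ramchandran, "Distributed storage codes with repair-by-transfer and non-achievability of interior points on the storage-bandwidth tradeoff," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012. arXiv:1011.2361.

[9] C. Tian, "Characterizing the rate region of the (4,3,3) exact-repair regenerating codes," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 5, 2014.

[10] B. Sasidharan, K. Senthoor and P. V. Kumar, "An improved outer bound on the storage-repair-bandwidth tradeoff of exact-repair regenerating codes," arXiv:1312.6079.

[11] M. Elyasi and S. Mohajer, "Determinant coding: A novel framework for exact-repair regenerating codes," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[12] N. Prakash and M. N. Krishnan, "The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$," *IEEE ISIT*, 2015.

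[13] I. M. Duursma, "Shortened regenerating codes," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019.

[14] C. Tian, "Exact storage–repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes," arXiv:2611.40189.

[15] "Exact storage–repair-bandwidth tradeoff for linear exact-repair regenerating codes," arXiv:2612.41270.

[16] M. Gao and K. Shum, "Regenerating codes with minimal disk I/O cost achieving optimal tradeoff between storage and repair bandwidth," arXiv:2601.09300.

[17] "Access-optimal functional-repair regenerating codes," arXiv:2612.12948.

[18] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.
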